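# Capacities determine how much a Markov chain gains over its reversiblizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-reversible Markov chain can outperform a reversiblization by moving faster between sets, or by averaging observables with smaller asymptotic variance. We determine to what extent the second gain forces the first. Let $\mathsf K$ be the largest gain in capacity, and $\mathsf V$ the largest gain in asymptotic variance, of a finite chain over any irreducible mean reversiblization. For the additive reversiblization, $\mathsf V$ is the constant in the sector condition, and $\mathsf K\le\mathsf V$ is known. We prove the converse $\mathsf V\le C\mathsf K^2\log^2T$, where $T$ is the relaxation time of the reversiblization measured in jumps. The exponent of $\log T$ is optimal: for every $\eta>0$ we construct chains with bounded $\mathsf K$ and $\mathsf V\ge(\log T)^{2-\eta}$. Thus comparable capacities do not imply the sector condition. They do imply it once they are required for every number of independent copies. This characterizes the sector condition by capacities, with universal constants.

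## 1. Introduction

When a Markov generator $L$ is made reversible, how much speed is lost? Can the loss be large for one measure of performance and invisible for another?

Choi and Wolfer (2023) obtain reversiblizations as entrywise means of $L$ and its time-reversal $L^*$. Their power means $P_p$ include the Metropolis–Hastings, Barker, geometric and additive reversiblizations, and they order these by hitting times, spectral gap and asymptotic variance. The chain $L$ itself does at least as well as $P_1=(L+L^*)/2$. See Fill (1991) for convergence rates, Gaudillière and Landim (2014) for capacities, Huang and Mao (2018) for hitting times, and Chen and Hwang (2013) and Bierkens (2016) for asymptotic variances.

The standard hypothesis that limits this advantage is the *sector condition*
$$\langle Lf,g\rangle^2\le \mathsf V\,\langle -Lf,f\rangle\langle -Lg,g\rangle\qquad\text{for all }f,g.$$
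It says exactly that $L$ reduces no asymptotic variance of $P_1$ by more than the factor $\mathsf V$. Gaudillière and Landim (2014) show that it also bounds the gain in every capacity; see also Landim (2019, Lemma 14.12).

A converse is of interest for three reasons. For sampling, it decides whether variance can be reduced without accelerating any transition. For the study of reversiblizations, it decides whether one that reproduces the transitions of $L$ also reproduces its ergodic averages. Finally, the sector condition underlies non-symmetric Dirichlet forms (Ma and Röckner, 1992) and many central limit theorems (Komorowski et al., 2012), so one would like to know what it means for trajectories.

We know of no earlier converse for general chains. The closest result we know is the characterization of form-bounded drifts on $\mathbb R^d$ by Maz'ya and Verbitsky (2006), which uses Euclidean harmonic analysis. Chatterjee (2023), Hermon (2023), Eberle and Lörler (2026) and Xu (2026) study the slowest time scale of a non-reversible chain, whereas our question concerns all observables and all sets.

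Our contributions are as follows, with $\mathsf K$ the largest gain in capacity.

1. **A converse for every mean reversiblization.** We prove $\mathsf K\le\mathsf V\le C\mathsf K^2\log^2\min\{n,T\}$, where $n$ is the number of states. The spectrum of $L$ is confined to a sector determined by $\mathsf K$ alone.

2. **A characterization of the sector condition.** If $\mathsf K_\infty$ is the largest capacity gain over all numbers of independent copies, then $\mathsf K_\infty\le\mathsf V\le C\mathsf K_\infty^2$.

3. **Optimality of the logarithm.** For one copy, $\log^2T$ cannot be replaced by a smaller power, even for small perturbations of simple random walk on a torus.

The upper bounds combine the truncation method of Maz'ya (2011) with a telescoping argument modelled on Young (1936). The examples use the conditional bases of Babenko (1948) and correctors from periodic homogenization (Bensoussan et al., 1978). They were suggested in part by the growth with dimension of the vector Carleson embedding (Nazarov et al., 2002).

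Section 2 fixes notation. Section 3 proves the first two contributions and relates $\mathsf K$ to hitting times. Section 4 constructs the examples.

## 2. Preliminaries

Let $L$ be an irreducible generator on a set $\mathcal X$ of $n\ge2$ states, with stationary distribution $\pi$. Write $\langle f,g\rangle=\sum_x\pi(x)f(x)g(x)$, and let $\|\cdot\|_p$ be the norm of $\ell^p(\pi)$. Put
$$\mathcal E(f,g)=\langle-Lf,g\rangle,\qquad \mathcal E(f)=\mathcal E(f,f)=\frac12\sum_{x,y}\pi(x)L(x,y)(f(x)-f(y))^2 .$$

**Definition 2.1** (Admissible reversiblization). An irreducible $\pi$-reversible generator $M$ is *admissible* if $M(x,y)\le L(x,y)+L^*(x,y)$ for all $x\ne y$.

Every irreducible mean reversiblization is admissible, since a mean of two numbers is at most their maximum. Fix an admissible $M$ and put $\mathcal D(f)=\langle-Mf,f\rangle$, so that $\mathcal D\le2\mathcal E$. For complex functions, $\mathcal E$ and $\mathcal D$ are summed over the real and imaginary parts. Let $t_{rel}$ be the inverse spectral gap of $M$, and set
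$$\Lambda=\max_x|L(x,x)|,\qquad T=2+\Lambda t_{rel}.$$

**Asymptotic variance.** If $\pi(h)=0$ and $-Lg=h$, then
$$\sigma^2(h,L)=2\langle h,g\rangle=2\mathcal E(g),\qquad \sigma^2(h,M)=2\sup_f\frac{\langle h,f\rangle^2}{\mathcal D(f)}. \tag{2.1}$$
Suprema of ratios are taken over arguments with non-zero denominator.

**Capacity.** Let $\tau_A$ be the hitting time of $A$. For disjoint non-empty sets $A,B$, the equilibrium potential is $\varphi^L_{A,B}(x)=\mathbb P_x(\tau_A<\tau_B)$. The function $-L\varphi^L_{A,B}$ has mean zero. It is non-negative on $A$, non-positive on $B$, and zero elsewhere. Its integral over $A$ is the capacity $\operatorname{cap}_L(A,B)$, the long-run rate of passages from $A$ to $B$. Hence
$$\|L\varphi^L_{A,B}\|_1=2\operatorname{cap}_L(A,B),\qquad \mathcal E(\varphi^L_{A,B},f)=\operatorname{cap}_L(A,B)\quad\text{if } f|_A=1,\ f|_B=0. \tag{2.2}$$
Capacity is symmetric in $A,B$, and taking $f=\varphi^{L^*}_{A,B}$ shows that $\operatorname{cap}_L=\operatorname{cap}_{L^*}$. The definition also gives
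$$\sum_{x\in A,\,y\in B}\pi(x)L(x,y)\le\operatorname{cap}_L(A,B). \tag{2.3}$$

By the Dirichlet principle, $\operatorname{cap}_M(A,B)$ is the minimum of $\mathcal D(f)$ over the functions $f$ in (2.2). For $I=[s,t]$ write
$$\operatorname{cap}(f;I)=\operatorname{cap}(\{f\ge t\},\{f\le s\}),$$
with value zero if either set is empty. If the intervals $I_j$ have disjoint interiors, then
$$\sum_j|I_j|^2\operatorname{cap}_M(f;I_j)\le\mathcal D(f). \tag{2.4}$$
To see this, test the Dirichlet principle with $f$ clipped to $I_j$ and rescaled. Along any edge, the absolute increments of the clipped functions add up to at most that of $f$.

**Definition 2.2** (Capacity gain and variance gain). Set
$$\mathsf K=\mathsf K(L,M)=\max_{A,B}\frac{\operatorname{cap}_L(A,B)}{\operatorname{cap}_M(A,B)},\qquad \mathsf V=\mathsf V(L,M)=\sup_{\pi(h)=0}\frac{\sigma^2(h,M)}{\sigma^2(h,L)}.$$

By (2.1),
$$\mathsf V=\sup_{f,g}\frac{\mathcal E(f,g)^2}{\mathcal E(f)\mathcal D(g)}, \tag{2.5}$$
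so $\mathsf V(L,P_1)$ is the best constant in the sector condition. Taking $f=\varphi^L_{A,B}$ and $g=\varphi^M_{A,B}$ gives the Gaudillière–Landim inequality $\mathsf K\le\mathsf V$. The Dirichlet principle and $\mathcal D\le2\mathcal E$ give $\mathsf K\ge1/2$.

We shall also use
$$\kappa=\sup_{F:\mathcal X\to\mathbb C}\frac{|\langle LF,\bar F\rangle|}{\mathcal D(F)}\ \ge\frac12 .$$
Suppose that $f,g$ are real and $\mathcal D(f)=\mathcal D(g)=1$. The symmetric part of $\mathcal E(f,g)$ is at most $\kappa$ in absolute value, by Cauchy–Schwarz. So is the antisymmetric part, as we see by taking $F=f+ig$. Therefore
$$\mathsf V\le8\kappa^2. \tag{2.6}$$

## 3. Bounding the variance gain via capacities

In this section $C$ denotes a universal constant, which may change from line to line.

### 3.1. A rounding property

Comparability of capacities lets us approximate any function uniformly by one whose image under $L$ is controlled in $\ell^1$. For real $f$ and $\delta>0$, let
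$$\Theta_\delta(f)=\delta^2\sum_{j\in\mathbb Z}\operatorname{cap}_M\big(f;[j\delta,(j+1)\delta]\big).$$
By (2.4), $\Theta_\delta(f)\le\mathcal D(f)$.

**Lemma 3.1** (Rounding by equilibrium potentials). *There is a function $f_\delta$ such that*
$$\|f-f_\delta\|_\infty\le\delta,\qquad \|Lf_\delta\|_1\le 2\mathsf K\,\Theta_\delta(f)/\delta .$$
*It vanishes wherever $f$ does, and it vanishes identically if $\|f\|_\infty<\delta$. There is a function $f^*_\delta$ with the same properties for $L^*$.*

*Proof.* Let $\varphi_j$ be the equilibrium potential of $L$ for the pair $\{f\ge(j+1)\delta\}$, $\{f\le j\delta\}$. If exactly one set is empty, let $\varphi_j$ be the constant prescribed on the other. If both are empty, let $\varphi_j=\mathbf 1_{\{j<0\}}$. Define
$$f_\delta=\delta\sum_{j\ge0}\varphi_j+\delta\sum_{j<0}(\varphi_j-1).$$
If $j\delta\le f(x)<(j+1)\delta$, then $f_\delta(x)=j\delta+\delta\varphi_j(x)$, and $\varphi_j(x)=0$ when $f(x)=j\delta$. If $\|f\|_\infty<\delta$, every summand is zero. The $\ell^1$ bound follows from (2.2). The same construction applies to $L^*$. ∎

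For real $f,g$ we have
$$\mathcal E(f_\delta,g^*_\delta)-\mathcal E(f_{2\delta},g^*_{2\delta})=\langle-Lf_\delta,g^*_\delta-g^*_{2\delta}\rangle+\langle f_\delta-f_{2\delta},-L^*g^*_{2\delta}\rangle.$$
The lemma and Hölder's inequality therefore give
$$\big|\mathcal E(f_\delta,g^*_\delta)-\mathcal E(f_{2\delta},g^*_{2\delta})\big|\le6\mathsf K\big(\Theta_\delta(f)+\Theta_{2\delta}(g)\big). \tag{3.1}$$

### 3.2. The capacity gain, the Poisson equation and hitting times

For a positive probability vector $\nu$, let $L^\nu(x,y)=\pi(x)L(x,y)/\nu(x)$, and define $M^\nu$ likewise. This changes only the holding times. The new stationary distribution is $\nu$, and $\mathcal E$, $\mathcal D$ and all capacities are unchanged. Write $\operatorname{osc}g=\max g-\min g$.

**Theorem 3.1** (Two descriptions of the capacity gain).

1. *(Poisson equation) We have*
$$\mathsf K\le\sup_g\frac{\sigma^2(Lg,M)}{\|Lg\|_1\operatorname{osc}g}\le8\mathsf K .$$

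2. *(Hitting times) With $A$ ranging over non-empty proper subsets,*
$$\mathsf K\le\sup_{\nu,A}\frac{\mathbb E_\nu\tau_A(M^\nu)}{\mathbb E_\nu\tau_A(L^\nu)}\le32\mathsf K .$$

*Remark 3.1* (On the difference between the two gains). The denominator defining $\mathsf V$ is $2\langle-Lg,g\rangle$. The denominator in item 1 is its upper bound by Hölder's inequality. Up to a factor $8$, this is the only difference between $\mathsf K$ and $\mathsf V$.

*Proof.* For item 1, put $h=-Lg$. Since $L^*f^*_\delta$ has mean zero,
$$|\langle h,f\rangle|\le|\langle h,f-f^*_\delta\rangle|+|\langle g,L^*f^*_\delta\rangle|\le\delta\|h\|_1+\mathsf K\,\mathcal D(f)\operatorname{osc}(g)/\delta .$$
Optimizing in $\delta$ and using (2.1) gives the upper bound. For the lower bound, take $g=\varphi^L_{A,B}$ and test (2.1) with $f=\varphi^M_{A,B}$.

For item 2, let $\mathcal G(x,y)\pi(y)$ be the expected time that the $L$-chain started at $x$ spends at $y$ before $\tau_A$. Extend $\mathcal G$ bilinearly to measures. Then
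$$\mathbb E_\nu\tau_A(L^\nu)=\mathcal G(\nu,\nu),\qquad \mathbb E_\nu\tau_A(M^\nu)=\sup_{f\ge0,\ f|_A=0}\frac{\nu(f)^2}{\mathcal D(f)}.$$
For non-empty $B$ disjoint from $A$, let $\mu(x)=-\pi(x)L^*\varphi^{L^*}_{B,A}(x)\mathbf 1_B(x)$. This positive measure has mass $\operatorname{cap}_L(A,B)$. Moreover $\sum_x\mu(x)\mathcal G(x,y)=\varphi^{L^*}_{B,A}(y)$, which is $1$ on $B$.

Let $\nu$ tend to the normalization of $\mu$. The first hitting time tends to $1/\operatorname{cap}_L(A,B)$, and the limit of the second is at least $1/\operatorname{cap}_M(A,B)$. This is the lower bound.

For the upper bound we use a second moment argument, as in Benjamini et al. (1995). Let $Z$ be the time that the $L^\nu$-chain spends in $B$ before $\tau_A$. Integrated over a starting point with measure $\mu$, its first two moments are $\nu(B)$ and $2\mathcal G(\nu|_B,\nu|_B)$. Hence
$$\nu(B)^2\le2\operatorname{cap}_L(A,B)\,\mathcal G(\nu|_B,\nu|_B).$$
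Let $f\ge0$ vanish on $A$, and apply this to the disjoint sets $B_k=\{2^k\le f<2^{k+1}\}$. By Cauchy–Schwarz and (2.4),
$$\nu(f)^2\le2\mathsf K\,\mathcal G(\nu,\nu)\sum_k4^{k+1}\operatorname{cap}_M(f;[2^{k-1},2^k])\le32\mathsf K\,\mathcal G(\nu,\nu)\mathcal D(f).\qquad∎$$

### 3.3. A converse to the Gaudillière–Landim inequality

The following is our first main result. Its proof is given in Section 3.3.2.

**Theorem 3.2** (Capacities control the variance gain). *Let $M$ be an admissible reversiblization of $L$.*

1. *(One copy) We have*
$$\mathsf K\le\mathsf V\le C\,\mathsf K^2\log^2\min\{n,T\}.$$

2. *(Spectrum) For real $\omega\ne0$, the operator norm on $\ell^2(\pi)$ satisfies*
$$\|(i\omega-L)^{-1}\|\le C\mathsf K/|\omega|.$$
*Every eigenvalue of $L$ satisfies $|\operatorname{Im}\lambda|\le C\mathsf K|\operatorname{Re}\lambda|$. If $L$ is normal and $M=P_1$, then $\mathsf V\le C\mathsf K^2$.*

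3. *(Independent copies) Let $L_N$ and $M_N$ generate $N$ independent copies of the two chains, and let $\mathsf K_\infty=\sup_N\mathsf K(L_N,M_N)$. Then*
$$\mathsf K_\infty\le\mathsf V\le C\,\mathsf K_\infty^2 .$$

*Remark 3.2* (On the square). For the directed cycle of length $n$ and $M=P_1$, Fourier analysis gives $\mathsf V=\sin^{-2}(\pi/n)$. If $A$ and $B$ alternate $j$ times around the cycle, then at unit jump rate $\operatorname{cap}_L=j/n$ and $\operatorname{cap}_M\ge2j^2/n^2$. So $\mathsf K\le n/2$, and the exponent of $\mathsf K$ in item 1 cannot be lowered.

*Remark 3.3* (On finding the accelerated transition). Let $f,g$ attain the supremum in (2.5). The proof of the $\log n$ bound uses only level sets of these two functions. Thus one of $O(n^2)$ explicit pairs of sets has capacity gain at least $\sqrt{\mathsf V}/(C\log n)$.

#### 3.3.1. A logarithmic interpolation inequality

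**Lemma 3.2.** *For every $F:\mathcal X\to\mathbb C$ and $0<\varepsilon\le1/2$,*
$$|\langle LF,\bar F\rangle|\le C\mathsf K\log(1/\varepsilon)\,\mathcal D(F)+\varepsilon\|F\|_2\|LF\|_2 .$$

*Proof.* It suffices to bound $|\mathcal E(f,g)|$ for $f,g\in\{\operatorname{Re}F,\operatorname{Im}F\}$, with $\varepsilon/4$ in the last term.

For $l\in\mathbb Z$, let $\theta_l$ be the piecewise linear tent function that equals $1$ at $2^l$ and vanishes outside $(2^{l-1},2^{l+1})$. These functions sum to $1$ on $(0,\infty)$. The maps $z\mapsto\theta_l(|z|)z$ are $3$-Lipschitz, and at most two are non-zero at any point. Consequently the functions
$$g^l=\theta_l(|F|)g,\qquad f^l=\sum_{|l'-l|\le3}\theta_{l'}(|F|)f$$
satisfy $g=\sum_lg^l$ and
$$\sum_l\big(\mathcal D(f^l)+\mathcal D(g^l)\big)\le C\mathcal D(F). \tag{3.2}$$

Let $q$ be the least integer with $2^{-q}\le\varepsilon/16$. Let $\hat g^l=(g^l)^*_\delta$ with $\delta=2^{l-q}$. It vanishes outside $\{2^{l-1}<|F|<2^{l+1}\}$, and $|\hat g^l|\le8|F|$. We sum the three terms of
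$$\mathcal E(f,g^l)=\mathcal E(f,g^l-\hat g^l)+\mathcal E(f^l,\hat g^l)+\mathcal E(f-f^l,\hat g^l)$$
separately over $l$.

*First term.* Pointwise, $\sum_l|g^l-\hat g^l|\le4\cdot2^{-q}|F|$. The total is therefore at most $(\varepsilon/4)\|F\|_2\|LF\|_2$.

*Second term.* Replacing $f^l$ by $(f^l)_\delta$ costs at most $\delta\|L^*\hat g^l\|_1\le2\mathsf K\mathcal D(g^l)$. Now apply (3.1) at the $q+1$ scales $2^{l-q},\dots,2^l$. The rounding of $g^l$ at scale $2^{l+1}$ is zero, so
$$|\mathcal E(f^l,\hat g^l)|\le C\mathsf Kq\big(\mathcal D(f^l)+\mathcal D(g^l)\big).$$
By (3.2), the total is at most $C\mathsf K\log(1/\varepsilon)\mathcal D(F)$.

*Third term.* The function $f-f^l$ is bounded by $|F|$ and vanishes where $2^{l-3}\le|F|\le2^{l+3}$. So the total is at most
$$C\sum\pi(x)L(x,y)|F(x)||F(y)|,$$
summed over pairs for which one modulus exceeds four times the other. If the larger modulus lies in $[2^{k+1},2^{k+2})$, the smaller is below $2^k$. By (2.3) and (2.4), the total is at most
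$$C\sum_k4^k\operatorname{cap}_L\big(|F|;[2^k,2^{k+1}]\big)\le C\mathsf K\,\mathcal D(|F|)\le C\mathsf K\,\mathcal D(F).\qquad∎$$

#### 3.3.2. Proof of Theorem 3.2

*Item 1, the bound in terms of $T$.* In the definition of $\kappa$ we may assume that $\pi(F)=0$. Then $\|F\|_2^2\le t_{rel}\mathcal D(F)$. By Cauchy–Schwarz and $\kappa\ge1/2$,
$$\|LF\|_2^2\le2\Lambda\mathcal E(F)\le2\Lambda\kappa\mathcal D(F)\le4\Lambda\kappa^2\mathcal D(F).$$
Lemma 3.2 gives $\kappa\le C\mathsf K\log(1/\varepsilon)+2\varepsilon\sqrt T\kappa$. Take $\varepsilon=1/(4\sqrt T)$ and use (2.6).

*Item 1, the bound in terms of $n$.* Sum (3.1) over $\delta=2^k$, $k\in\mathbb Z$. The roundings converge to $f,g$ as $k\to-\infty$ and vanish for large $k$. Hence
$$|\mathcal E(f,g)|\le6\mathsf K\sum_k\big(\Theta_{2^k}(f)+\Theta_{2^k}(g)\big).$$
After normalizing $\mathcal D(f)=\mathcal D(g)=1$ in (2.5), it remains to prove
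$$\sum_k\Theta_{2^k}(f)\le C\log n\ \mathcal D(f). \tag{3.3}$$

Consider an interval $I=[j\delta,(j+1)\delta]$ with $\operatorname{cap}_M(f;I)>0$. The values of $f$ cut $I$ into at most $n$ pieces. Those of length at least $\delta/(2n)$ cover at least half of $I$. Let $\vartheta_j$ increase from $0$ to $1$ with constant slope on these long pieces, and be locally constant elsewhere. Its slope is at most $2/\delta$. We test the Dirichlet principle with $\vartheta_j\circ f$.

Take an edge with $d=|f(x)-f(y)|$. If $d<\delta/(2n)$, every test function has zero increment along it. Otherwise their absolute increments are each at most $1$ and sum to at most $2d/\delta$. Thus
$$\Theta_\delta(f)\le\frac12\sum_{x\ne y}\pi(x)M(x,y)\min\{4d^2,2d\delta\}\mathbf 1_{\{\delta\le2nd\}}.$$
Summing over dyadic $\delta$ proves (3.3).

*Item 2.* Let $(i\omega-L)F=H$. Pairing with $\bar F$ and taking real parts gives
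$$\mathcal D(F)\le2\mathcal E(F)\le2\|H\|_2\|F\|_2.$$
By Lemma 3.2 with $\varepsilon=1/2$,
$$|\omega|\|F\|_2^2\le\|H\|_2\|F\|_2+|\langle LF,\bar F\rangle|\le C\mathsf K\|H\|_2\|F\|_2+\tfrac12|\omega|\|F\|_2^2 .$$
This is the resolvent bound. For the eigenvalue bound, apply it to an eigenfunction with $\omega=\operatorname{Im}\lambda$. If $L$ is normal and $M=P_1$, then $\kappa=\max_{\lambda\ne0}|\lambda|/|\operatorname{Re}\lambda|$, and (2.6) applies.

*Item 3.* Apply (2.5) in each coordinate, with the others fixed, and use Cauchy–Schwarz. This gives $\mathsf V(L_N,M_N)\le\mathsf V$, so $\mathsf K_\infty\le\mathsf V$.

Conversely, let $\|F\|_2=1$, $z=\langle LF,\bar F\rangle$ and $\Phi=F^{\otimes N}$. Then $\|\Phi\|_2=1$, the Dirichlet form of $M_N$ at $\Phi$ is $N\mathcal D(F)$, and
$$\langle L_N\Phi,\bar\Phi\rangle=Nz,\qquad \|L_N\Phi\|_2^2=N\|LF\|_2^2+N(N-1)|z|^2 .$$
Apply Lemma 3.2 to $(L_N,M_N)$ with $\varepsilon=1/2$, divide by $N$, and let $N\to\infty$. We obtain $|z|\le C\mathsf K_\infty\mathcal D(F)+|z|/2$. Thus $\kappa\le C\mathsf K_\infty$, and (2.6) completes the proof. ∎

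## 4. Separating the two gains via multiscale flows

Our second main result shows that the exponent of $\log T$ in Theorem 3.2 is optimal.

**Theorem 4.1** (Unbounded variance gain with bounded capacity gain). *For every $\eta\in(0,1)$ there are a constant $K_\eta$ and a sequence of nearest-neighbour generators $L$ on discrete tori such that the following hold with $M=P_1$.*

1. *(Reversiblization) The stationary distribution is uniform, all jump rates lie in $[1/2,3/2]$, and $P_1$ is simple random walk.*
2. *(Capacities) $\mathsf K\le K_\eta$.*
3. *(Asymptotic variance) $T\to\infty$, and $\mathsf V\ge\max\{(\log T)^{2-\eta},(\log n)^{1-\eta}\}$.*

*Remark 4.1* (On consequences). By item 1, every mean reversiblization of these chains has rates within a factor $2$ of those of $P_1$. The separation therefore holds for all of them. By Theorem 3.1, stationary hitting times improve by at most a constant, under any choice of holding times. Yet $\mathsf K_\infty\to\infty$ by Theorem 3.2, so comparability of capacities is not preserved uniformly under products.

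*Remark 4.2* (On the dependence on $n$). For bounded $\mathsf K$, our results place the optimal exponent of $\log n$ between $1$ and $2$. We do not determine it.

Fix $a\in(0,1/2)$ with $4a>2-\eta$. From now on constants may depend on $a$. The examples are indexed by a large integer $m$, and $o(1)$ refers to $m\to\infty$.

### 4.1. A large matrix with bounded elimination steps

Write $(1-z)^{-a}=\sum_{p\ge0}s_pz^p$ and $(1-z)^a=\sum_{p\ge0}s'_pz^p$. Then
$$s_p\asymp(p+1)^{a-1},\qquad |s'_p|\le C(p+1)^{-1-a}.$$
Let $U$ be the upper triangular $m\times m$ matrix with entries $s_{k-j}$ for $j\le k$. Its inverse has entries $s'_{k-j}$. For $0\le i\le m+1$, let $\Pi_i$ project onto the coordinates with index at least $i$, and set
$$G=U^\top U,\qquad G_i=U^\top\Pi_iU,\qquad H_i=U^{-1}\Pi_iU .$$
Then $GH_i=G_i$. By triangularity, $\Pi_iH_i=\Pi_i$ and $H_i\Pi_i=H_i$, and the symmetric matrix $G_i$ is supported on rows and columns with index at least $i$.

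**Lemma 4.1.** *We have $\|G\|\asymp m^{2a}$ and $\|G_i\|\le\|G\|$. There is $R=R(a)$ such that $\|H_i\|\le R$ and $\|G_i-G_{i+1}\|\le R$ for all $m$ and $0\le i\le m$.*

*Proof.* We have $\|U\|\le\sum_{p<m}s_p\le Cm^a$, and the all-ones vector gives a matching lower bound. Clearly $0\le G_i\le G$ as quadratic forms. For $i\ge1$, the norm of $G_i-G_{i+1}$ is the squared length of row $i$ of $U$. This is at most $\sum_ps_p^2<\infty$. For $i=0$ the difference is zero.

It remains to bound the block of $H_i$ with entries $(j,k)$, $j<i\le k$. Put $p=i-j$ and $q=k-i+1$. Then
$$|H_i(j,k)|\le C\sum_{t=0}^{q-1}(p+t)^{-1-a}(q-t)^{a-1}\le C\,\frac{(q/p)^a}{p+q}.$$
For $q\le p$, bound the first factor by $p^{-1-a}$. For $q>p$, split the sum at $t=q/2$. Since $a<1/2$, Schur's test with weights $p^{-1/2}$ and $q^{-1/2}$ shows that the last kernel is bounded on $\ell^2$. ∎

### 4.2. The generator

Put
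$$b=m^6,\qquad \ell_k=2b^{3k},\qquad \mathcal X=\prod_{k=1}^m(\mathbb Z/\ell_k\mathbb Z)^2,$$
with $\pi$ uniform. Greek letters index the $2m$ coordinates. The two coordinates in the $k$th factor have *level* $k$.

For a coordinate $\alpha$ of level $k$, let $\chi_\alpha(x)$ be the number
$$\big(\operatorname{dist}(x_\alpha,0)-\ell_k/4\big)/b^{3k-1}$$
clipped to $[-1,1]$. It has mean zero, and $|\chi_\alpha|=1$ outside a set of probability $C/b$. Define
$$\nabla_\alpha f(x)=f(x+e_\alpha)-f(x),\qquad \rho_\alpha(x)=\chi_\alpha(x)-\chi_\alpha(x-e_\alpha),$$
$$D_\alpha f(x)=\tfrac12\big[(\chi_\alpha\nabla_\alpha f)(x)+(\chi_\alpha\nabla_\alpha f)(x-e_\alpha)\big].$$
We write $\nabla f$ and $Df$ for the corresponding vector fields, and $|\cdot|$ for Euclidean length. For $\alpha$ of level $k$ and $1\le p\le\infty$,
$$\|\rho_\alpha\|_\infty\le b^{-(3k-1)},\qquad \|D_\alpha f\|_p\le\|\nabla_\alpha f\|_p. \tag{4.1}$$

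The operators $D_\alpha$ commute, because they act on different coordinates. Direct calculation gives $D_\alpha^*=-D_\alpha-\rho_\alpha$. Hence, for every constant antisymmetric matrix $W$,
$$\langle WDf,Dg\rangle=-\sum_{\alpha,\beta}W_{\alpha\beta}\langle\rho_\alpha D_\beta f,g\rangle. \tag{4.2}$$

Let $\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, $J=G\otimes\Omega$ and $J_i=G_i\otimes\Omega$. The matrices $J,J_i$ are antisymmetric and have norm at most $Cm$. With $\Delta=-\sum_\alpha\nabla_\alpha^*\nabla_\alpha$, define
$$L=\Delta+\sum_{\alpha,\beta}J_{\alpha\beta}\rho_\alpha D_\beta .$$
This operator kills constants and has only nearest-neighbour transitions, whose rates are $1+O(m^2/b^2)$. It is therefore an irreducible Markov generator for large $m$. By (4.2),
$$\mathcal E(f,g)=\langle\nabla f,\nabla g\rangle+\langle JDf,Dg\rangle. \tag{4.3}$$
So $\pi$ is stationary and $P_1=\Delta$, which proves item 1 of Theorem 4.1.

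Finally, let $\psi_\alpha$ be the function of $x_\alpha$ with $\psi_\alpha(0)=0$ and $\nabla_\alpha\psi_\alpha=\chi_\alpha$. Put $\zeta_\alpha=D_\alpha\psi_\alpha$, which is the average of two translates of $\chi_\alpha^2$. For $\alpha$ of level $k$,
$$\|\psi_\alpha\|_\infty\le\ell_k,\qquad \|1-\zeta_\alpha\|_2\le Cb^{-1/2}. \tag{4.4}$$

### 4.3. Proof of Theorem 4.1

#### 4.3.1. The variance gain

Choose unit vectors $c,c'$ with $c'\cdot Jc=\|G\|$. Set $f=\sum c_\alpha\psi_\alpha$ and $g=\sum c'_\alpha\psi_\alpha$. Then $\mathcal E(f),\mathcal E(g)\le1$. By (4.4), $Df$ and $Dg$ are within $Cb^{-1/2}$ of $c$ and $c'$ in $\ell^2(\pi)$. Therefore
$$\sqrt{\mathsf V}\ge\mathcal E(f,g)\ge(1-o(1))\|G\|-1\ge m^{2a}/C.$$
Since $\log T\asymp m\log m$ and $\log n\asymp m^2\log m$, item 3 follows for large $m$.

#### 4.3.2. The capacity gain

Fix disjoint non-empty sets $A,B$. All estimates below are uniform in this choice. Put
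$$u=\varphi^\Delta_{A,B},\qquad v=\varphi^{L^*}_{A,B},\qquad \gamma=\operatorname{cap}_\Delta(A,B),\qquad\Gamma=\operatorname{cap}_L(A,B).$$
Both potentials take values in $[0,1]$. By (2.2) and the Dirichlet principle,
$$\|\nabla u\|_2^2=\gamma,\quad\|\Delta u\|_1=2\gamma,\quad\|\nabla v\|_2^2=\mathcal E(u,v)=\Gamma,\quad\|L^*v\|_1=2\Gamma,\quad\gamma\le\Gamma. \tag{4.5}$$
We shall add a uniformly small corrector to $u$, which cancels the large part of $J$ at each scale.

**Step 1: decomposition into scales.** For $t>0$ and $1\le p\le\infty$,
$$\|\nabla_\alpha e^{t\Delta}f\|_p\le Ct^{-1/2}\|f\|_p. \tag{4.6}$$
Indeed, the heat kernel on $\mathbb Z$ is unimodal with maximum at most $Ct^{-1/2}$. This bounds the $\ell^1$ norm of its gradient, and periodization does not increase that norm.

For $0\le i\le m$, let $r_i=b^{3i+1}$ and $t_i=r_i^2$, and put $t_{-1}=0$. Let $E_i$ average over all coordinates of level less than $i$. Define
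$$w_i=E_i\big(e^{t_{i-1}\Delta}-e^{t_i\Delta}\big)u,\qquad w'=u-\sum_{i=0}^mw_i .$$
The operators $E_i$ are contractions in every $\ell^p$, and they commute with $\Delta$ and $\nabla$.

For $2\le i\le m+1$, we have $-\Delta\ge1/(C\ell_{i-1}^2)$ on the range of $I-E_i$. Since $r_{i-1}=b\ell_{i-1}/2$ and $E_{m+1}u$ is constant, this gives
$$\|\nabla w'\|_2\le Cme^{-b^2/C}\sqrt\gamma. \tag{4.7}$$
The Fourier multipliers defining the $w_i$ are non-negative with sum at most one, so
$$\sum_i\|\nabla w_i\|_2^2\le\gamma. \tag{4.8}$$
Finally, (4.5), (4.6) and the formula $w_i=-E_i\int_{t_{i-1}}^{t_i}e^{t\Delta}\Delta u\,dt$ yield
$$\|\nabla_\alpha w_i\|_1\le Cr_i\gamma,\qquad \|\nabla_\alpha w_i\|_\infty\le\frac C{r_{i-1}},\qquad \|\nabla_\alpha\nabla_\beta w_i\|_2\le\frac{C\sqrt\gamma}{r_{i-1}}, \tag{4.9}$$
where $i\ge1$ in the last two bounds.

**Step 2: distant scales have little overlap.** For $l\ge i+2$, the first two bounds in (4.9) give
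$$\langle|Dw_i|,|Dw_l|\rangle\le Cm^2\gamma\,r_i/r_{l-1}\le Cm^2b^{-3}\gamma.$$
For equal or adjacent indices we use Cauchy–Schwarz and (4.8). For large $m$, we obtain
$$\Big\|\sum_i|Dw_i|\Big\|_2^2\le3\gamma+Cm^4b^{-3}\gamma\le4\gamma. \tag{4.10}$$
This estimate is special to equilibrium potentials. Its analogue fails for the test functions of Section 4.3.1.

**Step 3: correctors.** Define
$$\xi_i=(H_i\otimes I_2)Dw_i,\qquad \phi_i=\sum_{\operatorname{level}(\alpha)<i}\psi_\alpha\,\xi_{i,\alpha},\qquad\phi=\sum_{i=0}^m\phi_i .$$
In particular $\phi_0=\phi_1=0$. The field $\xi_i$ depends only on coordinates of level at least $i$. It agrees with $Dw_i$ in the components of those levels, and
$$|\xi_i|\le R|Dw_i|,\qquad J\xi_i=J_iDw_i. \tag{4.11}$$
By (4.4) and (4.9),
$$\|\phi\|_\infty\le Cm^3/b=o(1). \tag{4.12}$$

Let $i\ge2$. If $\alpha$ has level less than $i$, then
$$D_\alpha w_i=0,\qquad D_\alpha\phi_i=\zeta_\alpha\xi_{i,\alpha},\qquad \nabla_\alpha\phi_i=\chi_\alpha\xi_{i,\alpha}.$$
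Independence of the coordinates and (4.4) give $\|(1-\zeta_\alpha)\xi_{i,\alpha}\|_2\le Cb^{-1/2}\|\xi_{i,\alpha}\|_2$.

If $\beta,\beta'$ have level at least $i$, the product rule, (4.1), (4.8) and (4.9) give
$$\|\nabla_\beta D_{\beta'}w_i\|_2\le C\sqrt\gamma/r_{i-1}.$$
Hence $\|D_\beta\phi_i\|_2\le\|\nabla_\beta\phi_i\|_2\le Cm^2\sqrt\gamma/b$.

Combining the two cases, we may write, for every $i$,
$$D(w_i+\phi_i)=\xi_i+\epsilon_i,\qquad |\nabla\phi_i|\le|\xi_i|+\epsilon'_i, \tag{4.13}$$
where
$$\|\epsilon_i\|_2+\|\epsilon'_i\|_2\le C\big(b^{-1/2}+m^3/b\big)\sqrt\gamma\le Cm^{-3}\sqrt\gamma .$$

**Step 4: conclusion.** By (4.10), (4.11) and (4.13),
$$\|\nabla(u+\phi)\|_2\le(1+2R+o(1))\sqrt\gamma .$$
Moreover,
$$JD(u+\phi)=\sum_i(J_i-J_{i+1})Dw_i+J\Big(Dw'+\sum_i\epsilon_i\Big)+\sum_iJ_{i+1}Dw_i .$$
The first term has $\ell^2$ norm at most $2R\sqrt\gamma$, by Lemma 4.1 and (4.10). The second has norm $o(1)\sqrt\gamma$, by (4.7), (4.13) and $\|J\|\le Cm$.

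For the third term, recall that $J_{i+1}$ is antisymmetric and supported on levels greater than $i$. By (4.2), (4.1), (4.9) and $\|v\|_\infty\le1$,
$$\sum_i|\langle J_{i+1}Dw_i,Dv\rangle|\le\sum_iCm^3b^{-(3i+2)}r_i\gamma\le Cm^4\gamma/b=o(1)\gamma .$$

Since $\|Dv\|_2\le\|\nabla v\|_2=\sqrt\Gamma$ and $\gamma\le\Gamma$, equation (4.3) now gives
$$|\mathcal E(u+\phi,v)|\le(1+4R+o(1))\sqrt{\gamma\Gamma}.$$
By (4.5) and (4.12),
$$|\mathcal E(\phi,v)|\le\|\phi\|_\infty\|L^*v\|_1=o(1)\Gamma .$$
As $\mathcal E(u,v)=\Gamma$, it follows that $\Gamma\le(2+4R)^2\gamma$ for all large $m$, uniformly in $A$ and $B$. This proves item 2 with $K_\eta=(2+4R)^2$. ∎
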